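# How Many Corners Can the Abstention Frontier Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

Balsubramani (2016) characterized the minimax tradeoff between erring and abstaining for an ensemble of $p$ predictors on $n$ unlabeled examples. Any one point of this Pareto frontier can be computed efficiently. We determine how complicated the whole curve can be. For real-valued predictors, its largest possible number of corners is $(\Theta(n/p))^p$. For binary classifiers it is $\min(p,n/p)^{\Theta(p)}$ whenever $Cp\le n\le p^p$, where $C$ is an absolute constant. So a $\pm1$ matrix of polynomial size can generate a frontier with $p^{\Theta(p)}$ corners. On our binary instances, as the abstain rate varies, every minimax optimal classifier alternates that often between rejecting two disjoint sets, each holding 49% of the data.

## 1 Introduction

Suppose a laboratory screens samples automatically and refers the doubtful ones to a pathologist, whose available time changes from week to week. The laboratory would like a table, prepared once, giving the best screening rule for every referral budget. It might also expect that a sample referred under a small budget is still referred under a larger one.

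When the conditional label probabilities are known, Chow's rule ([C70]) meets both wishes. Sorting $n$ examples by confidence gives an error–abstention curve with at most $n+1$ corners, and the rejected sets are nested.

The semi-supervised setting of [B16] assumes much less. The learner knows an ensemble's predictions on unlabeled data, and bounds on the accuracy of its members. That paper characterizes the entire Pareto frontier by a one-parameter family of convex programs. We ask how far this characterization can be improved towards an explicit table like Chow's.

We give matching upper and lower bounds on the size of such a table. For real-valued predictors, the crude bound that counts every candidate weight vector is tight up to a constant factor per predictor (Section 3). For binary classifiers there is a second, arithmetic limit of $2np^p$ corners. We show that the smaller of these two limits gives the right order of the exponent (Section 4). Section 5 shows what remains when small errors are tolerated, and Section 6 discusses earlier work. All proofs are in Appendix A.

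## 2 The Minimax Frontier

We recall the setting of [BF15, B16]. The matrix $\mathbf F\in[-1,1]^{p\times n}$ holds the predictions of $p$ predictors on $n$ test examples, and has columns $\mathbf x_j$. The ensemble is *binary* if all entries are $\pm1$. Given $\mathbf b\in(0,1]^p$, an adversary picks randomized labels from
$$K=\{\mathbf z\in[-1,1]^n:\tfrac1n\mathbf F\mathbf z\ge\mathbf b\},$$
which is assumed nonempty.

A classifier predicts $g_j\in[-1,1]$ on example $j$ with probability $\pi_j$, and otherwise abstains. Its abstain rate is $\frac1n\sum_j(1-\pi_j)$, and its worst-case error is $\max_{\mathbf z\in K}\frac1{2n}\sum_j\pi_j(1-z_jg_j)$. The *frontier* $V(\alpha)$ is the least worst-case error at abstain rate at most $\alpha$. If abstaining instead costs $c$, the minimax loss is
$$V_c=\min_\alpha\,[V(\alpha)+c\alpha].$$

Write $\lambda=2c\in(0,1)$, and define
$$\Psi_\lambda(\xi)=|\xi|+\lambda(1-|\xi|)_+,\qquad G(\sigma,\lambda)=-n\,\mathbf b^\top\sigma+\sum_{j=1}^n\Psi_\lambda(\mathbf x_j^\top\sigma),\qquad w(\lambda)=\min_{\sigma\ge0}G(\sigma,\lambda).$$
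We call $\mathbf x_j^\top\sigma$ the *score* of example $j$.

**Theorem 1 ([B16]).** *For $\lambda\in(0,1)$, $\;w(\lambda)=2nV_{\lambda/2}$. Any minimizer $\sigma$ gives a minimax optimal classifier, with $\pi_j=\min(1,|\mathbf x_j^\top\sigma|)$ and $g_j=\operatorname{sgn}(\mathbf x_j^\top\sigma)$.*

The proof in [B16] also gives a converse.

**Observation 2.** *Every minimax optimal classifier at cost $\lambda/2$ has $\pi_j=\min(1,|\mathbf x_j^\top\sigma|)$ for all $j$, for some minimizer $\sigma$ of $G(\cdot,\lambda)$.*

The function $c\mapsto V_c$ is concave and piecewise linear. A piece of slope $\alpha$ is a range of costs over which the vertex $(\alpha,V(\alpha))$ of the frontier is optimal.

**Definition 3.** The number of *corners* of the frontier is the number of linear pieces of $w$ on $(0,1)$. Its maximum over instances with at most $p$ predictors and $n$ examples is $N_{\rm real}(p,n)$. The maximum over binary instances is $N_{\rm bin}(p,n)$.

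A fixed classifier's loss is affine in $c$, so each corner needs its own classifier. Two counting arguments limit how many there can be.

**Proposition 4.** *If $n\ge p$, then $N_{\rm real}(p,n)\le(11n/p)^p$. For all $n$, $\;N_{\rm bin}(p,n)\le2np^p$.*

## 3 Abstaining with Real-Valued Predictors

Both of our constructions repeatedly fold an interval onto itself. Fix an integer $k\ge2$, and let $d(u)$ be the distance from $u$ to the nearest even integer. The map $t\mapsto d(kt)$ folds $[0,1]$ into $k$ laps. Since $d(k\,d(u))=d(ku)$, its $i$-th iterate is $t\mapsto d(k^it)$.

A convex function can enforce this oscillating map. With $\chi_j=j\bmod2$, define
$$J(u,v)=\max_{j\in\{0,\dots,k\}}\big[\,2ju-j^2+\chi_j(1-2v)\,\big].$$

**Lemma 5.** *For $u\in[0,k]$ and $v\in[0,1]$,*
$$J(u,v)=u^2-d(u)^2+2(d(u)-v)_+\;\ge\;u^2-v^2,$$
*with equality in the last step exactly when $v=d(u)$.*

Along a chain $t_0,t_1,\dots$, the inequalities $J(kt_i,t_{i+1})\ge k^2t_i^2-t_{i+1}^2$ telescope. This produces a polygon touching a parabola at exponentially many points. With real-valued predictors, each link of the chain costs one predictor and $O(k)$ examples.

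**Theorem 6.** *For all $p\ge2$ and $n\ge14p$,*
$$\Big(\frac n{20p}\Big)^p\le N_{\rm real}(p,n)\le\Big(\frac{11n}p\Big)^p.$$

In particular, the answer for fixed $p$ is $\Theta(n^p)$. The theorem also applies to the specialists of [B16]. After rescaling its constraint, row $i$ of $\mathbf F$ is a binary specialist that predicts on example $j$ with probability $|F_{ij}|$.

## 4 Abstaining with Binary Classifiers

The instances of Theorem 6 have entries on many different scales. A binary ensemble on an unweighted test set of polynomial size has no such freedom. Its frontier can nevertheless have superexponentially many corners.

**Theorem 7.** *Let $k\ge2$ and $m\ge k^4$ be integers. There is an instance with at most $200m$ binary classifiers and $O(mk^3)$ examples that has the following properties.*

1. *There are costs $c_1<\dots<c_L$, with $L\ge k^m/500$, in the interiors of distinct linear pieces of $V_c$.*
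2. *There are disjoint sets $A,B$, each containing at least 49% of the examples, such that every minimax optimal classifier at cost $c_i$ always abstains on one set and never abstains on the other. The two roles alternate with $i$.*

Let $\alpha_i$ be the slope of $V_c$ at $c_i$. Any classifier attaining $V(\alpha_i)$ is optimal at cost $c_i$, so the same alternation occurs under a constrained abstain rate. The vector $\mathbf b$ in this instance consists of the exact correlations of the classifiers with one labeling.

Choosing $k$ to suit $n$ gives our main result.

**Theorem 8.** *There is an absolute constant $C$ such that, for $p\ge C$ and $Cp\le n\le p^p$,*
$$\log N_{\rm bin}(p,n)=\Theta\big(p\log\min(p,\,n/p)\big).$$

Thus $n=p^{1.01}$ examples already allow $p^{\Omega(p)}$ corners. Increasing $n$ all the way to $p^p$ changes only the constant in the exponent, whereas for real-valued predictors the count keeps growing like $n^p$.

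### 4.1 Removing Large Coefficients

A $k$-fold link has integer coefficients of size about $k^2$. Simulating them by repeated doubling takes $\Theta(\log k)$ predictors per link, which yields only $2^{\Theta(p)}$ corners for every $k$. To do better, many links must share their auxiliary predictors.

We place the variables at points of a finite plane, and store the sum along each line. Adding the sums of $a$ lines through a point counts that point $a$ times, and every other point at most once. The unwanted points can then be subtracted with coefficients $-1$.

**Lemma 9.** *Let $q$ be prime, and let $D$ variables be divided into five classes. One can introduce at most $D+5q^2$ new variables $Y_\ell$, each associated with a set $\ell$ of the original variables, so that the following holds. Take any linear form with integer coefficients in $[-q,q]$ that uses at most one variable from each class. It becomes a form with coefficients in $\{-1,0,1\}$ after adding or subtracting at most $5q$ of the forms*
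$$E_\ell=Y_\ell-\sum_{v\in\ell}v.$$

So each link can multiply the number of corners by $p^{\Omega(1)}$ while using $O(1)$ predictors on average.

## 5 Approximating the Frontier

The results so far concern exact optimality, and neighboring corners in our instances are very close together. Call a list of classifiers an *$\epsilon$-cover* if, for each $c\in(0,\frac12)$, one of them has worst-case loss at most $V_c+\epsilon$.

**Proposition 10.** *Every instance has an $\epsilon$-cover of size $\lceil\epsilon^{-1/2}\rceil$. For every $\epsilon\le2^{-16}$, there is a binary instance with $p,n=O(\log(1/\epsilon))$ whose $\epsilon$-covers all have size $\Omega\big((\epsilon\log(1/\epsilon))^{-1/2}\big)$.*

The upper bound is a standard consequence of concavity. The lower bound shows that logarithmically many classifiers and examples nearly attain it.

## 6 Related Work and Discussion

### 6.1 Related Work

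The aggregation game is due to Balsubramani and Freund [BF15], and its abstaining version to Balsubramani [B16]. We know of no earlier bounds on the number of corners of its frontier.

Exponentially long solution paths are classical in parametric linear programming ([M80]). The closest results in learning are the exponential SVM paths of Gärtner, Jaggi and Maria [GJM12], and the Lasso paths with $(3^p+1)/2$ segments of Mairal and Yu [MY12]. Both use real data on widely separated scales. The latter paper also gives approximate paths with $O(\epsilon^{-1/2})$ segments; see [R92] for this rate for general convex curves.

The closest geometric precedents for Theorem 6 are the deformed products of [AZ99] and the zonotopes of [RWZ09]. The latter have $n$ zones in dimension $D$ and planar sections with $\Omega(n^{D-1})$ vertices. The idea of approximating a conic by repeated folding is borrowed from [BN01, Y17]. It was known from [H94, AV97] that $\pm1$ systems in $p$ variables can force numbers of size $p^{\Omega(p)}$. Those results concern weights and condition numbers, rather than solution paths.

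### 6.2 Novelty and Limitations

Theorem 7 gives a superexponential path on $\pm1$ data of polynomial size, and Theorem 8 shows that its exponent has the best possible order. No algorithm can therefore list the frontier in polynomial time, although each point is the value of a small linear program. The same instances show that exactly optimal abstention cannot be obtained by thresholding one confidence score.

We do not determine the constant in the exponent of Theorem 8. We also leave open test sets larger than $p^{O(p)}$, which consist mostly of repeated columns. For these, counting distinct columns in the proof of Proposition 4 gives the upper bound $2^{p^2+O(p)}$, while our lower bound remains $p^{\Omega(p)}$.

## A Proofs and Ancillary Results

In the constructions we name the coordinates of $\sigma$, one per predictor. We specify an example by its score, as a linear form in $\sigma$, and a label $z_j^*\in[-1,1]$. We then set $\mathbf b=\frac1n\mathbf F\mathbf z^*$. This makes $K$ nonempty, and an example with score $\xi$ and label $z^*$ contributes $\Psi_\lambda(\xi)-z^*\xi$ to $G$.

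The definition of $\Psi_\lambda$ gives
$$\Psi_\lambda(\xi)\ge\xi+\lambda(1-\xi)_+,\qquad\text{with equality for }\xi\ge0.\tag{1}$$
In particular, an example labeled $1$ contributes a nonnegative amount, which is zero when its score is at least $1$.

### A.1 Proofs of the Main Results

**Proof of Proposition 4.** The $3n+p$ hyperplanes $\mathbf x_j^\top\sigma\in\{-1,0,1\}$ and $\sigma_i=0$ divide the orthant into pointed polyhedra. The function $G(\cdot,\lambda)$ is affine on each, and is bounded below because $K\ne\emptyset$. So it is minimized at a vertex of this arrangement.

Hence $w$ is the minimum of one affine function of $\lambda$ per vertex. For $n\ge p$, the number of vertices is at most $\binom{3n+p}p\le(4en/p)^p\le(11n/p)^p$.

For a binary ensemble, Cramer's rule and Hadamard's inequality show that the coordinates of each vertex have a common denominator at most $p^{p/2}$. The slope of its affine function is $\sum_j(1-|\mathbf x_j^\top\sigma|)_+$, a fraction in $[0,n]$ with that denominator. There are at most $\sum_{h\le p^{p/2}}(nh+1)\le2np^p$ such fractions, and distinct pieces of $w$ have distinct slopes. ∎

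**Proof of Theorem 6.** The upper bound is Proposition 4. For the lower bound, put $k=\lfloor n/(7p)\rfloor\ge2$ and $m=p-2$. Call the weights $s,s',y_1,\dots,y_m$, and write $y_0=s'-s$.

*Step 1: a staircase.* Let $\theta=2^{-k}$ and $\theta'=\frac23\theta$. Include examples with scores $2^{-1}s,\dots,2^{-k}s$, and a second copy of the last, all labeled $1-\theta$. Do the same for $s'$ with label $1-\theta'$. The coefficients in each group sum to $1$, so together they contribute
$$\theta s+\lambda U(s)+\theta's'+\lambda U(s'),\qquad U(s)=\sum_{j=1}^k(1-2^{-j}s)_++(1-2^{-k}s)_+.\tag{2}$$
The convex function $U$ has slope $-2^{-j}$ on $(2^j,2^{j+1})$ for $0\le j<k$, and slope $0$ beyond $2^k$. For each $1\le j<k$, this identifies two values $\lambda^*$ at which (2) is minimized on a segment:

- At $\lambda^*=2^j\theta'$, the segment is $s=2^j$, $\;s'\in[2^j,2^{j+1}]$.
- At $\lambda^*=2^j\theta$, the segment is $s'=2^{j+1}$, $\;s\in[2^j,2^{j+1}]$.

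In both cases the fixed coordinate has strictly negative left derivative and strictly positive right derivative. The $2(k-1)$ segments form a staircase along which $U(s)+U(s')$ strictly decreases. On each segment, $y_0/s$ sweeps $[0,1]$.

*Step 2: folding each stair.* Define
$$\begin{aligned}\Pi={}&\sum_{i=0}^{m-1}k^{-2i-2}\Big[\sum_{j=-k}^k\big(|ky_i+y_{i+1}-2js|+|ky_i-y_{i+1}-2js|\big)+2|s-y_{i+1}|\Big]\\&+k^{-2m-2}\sum_{j=-k}^k|ky_m-js|+M\sum_{i=1}^m\big(|y_i|+|s-y_i|\big).\end{aligned}$$
Let $\Lambda(s,s')$ be its minimum over $y_1,\dots,y_m\ge0$. This function is convex, piecewise linear and Lipschitz. Take $M$ larger than the Lipschitz constant of the other terms of $\Pi$, so that the minimum has $y_1,\dots,y_m\in[0,s]$.

On the staircase, put $t_i=y_i/s\in[0,1]$. By Lemma 11 below, there is a constant $\kappa$ with
$$\Pi/s=\kappa+\sum_{i<m}k^{-2i-2}J(kt_i,t_{i+1})+k^{-2m}t_m^2+k^{-2m-2}\omega(kt_m),$$
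where $\omega\ge0$ vanishes on the integers. By Lemma 5, this is at least $\kappa+t_0^2$. Equality is attained at $t_i=d(k^it_0)$ whenever $k^{m+1}t_0$ is an integer.

So along each segment, $\Lambda$ lies above the smooth, strictly convex function $\kappa s+(s'-s)^2/s$, and touches it at $k^{p-1}-1$ interior points. At each of these points $\Lambda$ has a kink along the segment, since otherwise it would locally equal a tangent line lying below that function.

*Step 3: kinks become corners.* For each term $a|\psi|$ of $\Pi$, add an example with score $\rho a\psi$ and label $0$, where $\rho>0$ is small. It contributes at least $\lambda+(1-\lambda)\rho a|\psi|$. For small $\rho$, its entries lie in $[-1,1]$ and equality holds on $[0,2^k]^p$. Let $r$ be the number of these examples. Finally, add one example with all entries $1$ and label $1$, which makes $\mathbf b>0$.

After minimizing over $y_1,\dots,y_m$, the objective $G$ is at least the convex function
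$$H_\lambda(s,s')=r\lambda+\theta s+\theta's'+\lambda\big(U(s)+U(s')\big)+\rho(1-\lambda)\Lambda(s,s'),$$
with equality on the staircase.

Fix one of the kinks $P$, on a segment with parameters $j,\lambda^*$. Let $\Lambda'_-<\Lambda'_+$ be the one-sided derivatives at $P$ along the segment. The conditions
$$\Lambda'_-<\frac{2^{-j}(\lambda-\lambda^*)}{\rho(1-\lambda)}<\Lambda'_+$$
define a nonempty open interval of $\lambda$ within $O(\rho)$ of $\lambda^*$. For these $\lambda$, the point $P$ minimizes $H_\lambda$ along the segment. Moving the fixed coordinate increases (2) at a rate bounded below independently of small $\rho$, and changes the last term of $H_\lambda$ at rate $O(\rho)$. So for small $\rho$, the point $P$ is a local minimizer, and hence a global one.

Therefore $w(\lambda)=H_\lambda(P)$ on this interval, with slope $r+U(s)+U(s')-\rho\Lambda(P)$. These finitely many slopes are distinct for small $\rho$. The number of corners is thus at least
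$$2(k-1)(k^{p-1}-1)\ge\tfrac12k^p\ge\tfrac12\Big(\frac n{14p}\Big)^p\ge\Big(\frac n{20p}\Big)^p.$$
The construction uses $m(4k+5)+4k+4\le7pk\le n$ examples. ∎

**Proof of Theorem 7.** We first build an instance with entries in $\{-1,0,1\}$, and remove the zeros at the end.

*Step 1: a linear system.* Take variables $t_0,\dots,t_m,S_0,\dots,S_m$ and $o$, where $o$ will represent the constant $1$. Impose
$$\begin{gathered}0\le t_i\le o\quad(0\le i\le m),\qquad S_m\ge t_m,\\k^2S_i\ge S_{i+1}+2jk\,t_i-j^2o+\chi_j(o-2t_{i+1})\quad(0\le i<m,\ 0\le j\le k).\end{gathered}\tag{3}$$
When $o=1$, the second line says $k^2S_i\ge S_{i+1}+J(kt_i,t_{i+1})$. Write $\Delta_i=S_i-t_i^2$. Lemma 5 gives $k^2\Delta_i\ge\Delta_{i+1}$, and also $\Delta_m\ge t_m-t_m^2\ge0$. So every solution with $o=1$ satisfies
$$S_0\ge t_0^2,\qquad\text{and equality forces }t_m=d(k^mt_0).\tag{4}$$
Conversely, for an integer $0\le a\le k^m$, the values
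$$o=1,\qquad t_i=d(k^{i-m}a),\qquad S_i=t_i^2\tag{5}$$
solve (3), with $t_0=a/k^m$ and $t_m=a\bmod2$.

*Step 2: small coefficients.* Choose a prime $q\in[2k^2,4k^2]$. Use five classes: the $t_i$ with $i$ even, those with $i$ odd, the same two classes for the $S_i$, and $\{o\}$. Written as $\psi\ge0$, each inequality of (3) satisfies the hypotheses of Lemma 9.

Let $\Phi$ consist of the rewritten forms $\psi$ and all the forms $\pm E_\ell$. Add one more variable $e$. Since $q^2\le16m$, there are at most $84m+7$ variables, and $|\Phi|=O(mk)$.

*Step 3: the examples.* Put $R=256q$. Let $n_0$ be the number of examples in the first four rows below, and let $n_1=2n_0+1$.

| Score | Label | Copies |
|---|---|---|
| $e+\phi$, for each $\phi\in\Phi$ | $1$ | $R$ each |
| $e$, and $o$ | $1/2$ | $R$ each |
| $t_0$ | $1$ | $1$ |
| $e+S_0$ | $0$ | $1$ |
| sum of all variables | $1$ | $n_0+1$ |
| $t_m$ (the set $A$) | $1/4$ | $50n_1$ |
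| $e-t_m$ (the set $B$) | $1/4$ | $50n_1$ |
| $e$ | $1/2$ | $n_1$ |

There are $102n_1=O(mk^3)$ examples, and each of $A,B$ holds a fraction $50/102>0.49$ of them. In $\mathbf F\mathbf z^*$, the fifth row outweighs the first four in every coordinate, and the last three rows together are nonnegative. So $\mathbf b>0$.

Restrict $\lambda$ to $I=(\frac34,\frac34+\frac1{200})$. Then (1) gives
$$\Psi_\lambda(\xi)-\tfrac12\xi\ge\tfrac12+\tfrac14|\xi-1|,$$
with equality at $\xi=1$. Also by (1), one example from $A$ and one from $B$ together contribute at least
$$2\lambda+(\tfrac34-\lambda)e\ge\lambda+\tfrac34-\tfrac1{200}|e-1|,$$
with equality if $e=1$ and $t_m\in[0,1]$. The last row of the table cancels these negative multiples of $|e-1|$.

Define the violation
$$\delta=\max\Big\{|e-1|,\ |o-1|,\ \max_{\phi\in\Phi}(1-e-\phi)_+\Big\}.$$
Summing over the table gives
$$G(\sigma,\lambda)\ge h(\lambda)+S_0-\lambda t_0+(e-1)+\tfrac R4\delta,\tag{6}$$
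where $h(\lambda)=R+1+\lambda+n_1(50\lambda+38)$. Extend the point (5) by $e=1$ and $Y_\ell=\sum_{v\in\ell}v$. This extension is nonnegative, has $\delta=0$, and gives equality in (6).

*Step 4: violations do not pay.* Every $\phi\in\Phi$ is at least $-2\delta$, so $|E_\ell|\le2\delta$. By Lemma 9, each inequality of (3) holds up to $(2+10q)\delta$. After replacing $o$ by $1$, each holds up to $\delta'=12q\delta$.

Clip each $t_i$ to $\bar t_i\in[0,1]$, which moves it by at most $\delta'$. The second line of (3) then holds up to $(2k^2+3)\delta'\le3k^2\delta'$. With $\bar\Delta_i=S_i-\bar t_i^{\,2}$, Lemma 5 gives
$$\bar\Delta_m\ge-2\delta',\qquad\bar\Delta_i\ge\bar\Delta_{i+1}/k^2-3\delta'.$$
Downward induction yields $\bar\Delta_0\ge-4\delta'$. Hence
$$S_0-\lambda t_0\ge\bar t_0^{\,2}-\lambda\bar t_0-5\delta'\ge-\lambda^2/4-60q\delta.$$
Since $R/4=64q$, substituting in (6) gives
$$G(\sigma,\lambda)\ge h(\lambda)-\lambda^2/4+\delta\qquad(\lambda\in I).\tag{7}$$

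*Step 5: corners and alternation.* At least $k^m/400-1\ge k^m/500$ consecutive integers $a$ have $\lambda_a=2a/k^m\in I$. At each $\lambda_a$, the extended point (5) attains the value $h(\lambda_a)-\lambda_a^2/4$.

So on $I$, the concave function $w$ lies above the parabola $h(\lambda)-\lambda^2/4$ and touches it at every $\lambda_a$. It is therefore differentiable at these points, with the parabola's slopes. These slopes are distinct, which proves part 1.

By (7), every minimizer at $\lambda_a$ has $\delta=0$, and so solves (3) with $o=e=1$. Then (6) reads
$$G\ge h(\lambda_a)-\lambda_a^2/4+(S_0-t_0^2)+(t_0-a/k^m)^2.$$
By (4), this forces $t_m=a\bmod2$. The scores on $A$ and $B$ are thus $(1,0)$ for odd $a$ and $(0,1)$ for even $a$. Observation 2 proves part 2.

*Step 6: removing zeros.* Replace each predictor by two, indexed by $\tau=\pm1$. Replace each example by two with the same label, indexed by $\tau'=\pm1$. Keep the nonzero entries, and replace each zero by $\tau\tau'$. Each new predictor has the same correlation $b_i$ as before.

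Under weights $(\sigma^+,\sigma^-)$, the scores of the two copies of example $j$ average to $\mathbf x_j^\top(\sigma^++\sigma^-)$. Both equal this value if $\sigma^+=\sigma^-$. By convexity of $\Psi_\lambda$, the function $w$ exactly doubles, so $V_c$ is unchanged.

Every old feasible labeling remains feasible when copied. Hence an optimal new classifier, averaged over the two copies, is optimal for the old game. Where that average abstains with probability $0$ or $1$, so do both copies. Parts 1 and 2 therefore carry over, with at most $168m+14\le200m$ binary classifiers. ∎

**Proof of Theorem 8.** For $p\le n\le p^p$, Proposition 4 gives $N_{\rm bin}\le\min\{(11n/p)^p,\,2p^{2p}\}$.

For the lower bound, let $C_1mk^3$ bound the number of examples in Theorem 7. Take
$$m=\lfloor p/200\rfloor,\qquad k=\Big\lfloor\min\big\{m^{1/4},\,(n/(C_1m))^{1/3}\big\}\Big\rfloor.$$
If $C$ is large enough, then $k\ge2$ and $\log k=\Omega(\log\min(p,n/p))$. Theorem 7 gives at least $k^m/500$ corners. ∎

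**Proof of Proposition 10.** For each $c$ choose an optimal classifier, and let $\alpha(c)$ be its abstain rate. This is nonincreasing in $c$. Using the classifier chosen for $c'$ at cost $c$ incurs excess loss at most $(c-c')(\alpha(c')-\alpha(c))$.

Group the costs by the value of $c-\alpha(c)\in(-1,\frac12)$, using intervals of length $2\sqrt\epsilon$. There are at most $\lceil\epsilon^{-1/2}\rceil$ groups. Within a group, $|c-c'|+|\alpha(c)-\alpha(c')|\le2\sqrt\epsilon$, so the excess is at most $\epsilon$. One classifier per group therefore suffices.

For the lower bound, use Theorem 7 with $k=2$ and $m=\lceil\log_2(1/\epsilon)\rceil$, so that $p,n=O(m)$. For a fixed classifier, let $f(\lambda)$ be $2n$ times its worst-case loss, minus $2h(\lambda)-\lambda^2/2$. By (7) and Step 6, $f\ge0$ on $I$. Also $f''=1$.

If the classifier is $\epsilon$-optimal at both $\lambda_a$ and $\lambda_{a'}$, then $f\le2n\epsilon$ at both. Evaluating $f$ at their midpoint gives $|\lambda_a-\lambda_{a'}|\le4\sqrt{n\epsilon}$. So one classifier serves at most $1+2^{m+1}\sqrt{n\epsilon}=O(2^m\sqrt{n\epsilon})$ of the at least $2^m/500$ values $\lambda_a$. A cover needs $\Omega((n\epsilon)^{-1/2})$ classifiers. ∎

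### A.2 Ancillary Results

**Proof of Observation 2.** By linear programming duality, $2n$ times the worst-case loss of $(\pi,g)$ equals
$$\min_{\sigma\ge0}\Big[-n\,\mathbf b^\top\sigma+\sum_j\big(\lambda+(1-\lambda)\pi_j+|\mathbf x_j^\top\sigma-\pi_jg_j|\big)\Big],$$
and the minimum is attained. The $j$-th summand is at least $\lambda+(1-\lambda)\pi_j+(|\mathbf x_j^\top\sigma|-\pi_j)_+$. As a function of $\pi_j\in[0,1]$, this has the unique minimizer $\min(1,|\mathbf x_j^\top\sigma|)$, where it equals $\Psi_\lambda(\mathbf x_j^\top\sigma)$. For an optimal classifier the total is $w(\lambda)$. So all these inequalities are tight, and $\sigma$ minimizes $G$. ∎

**Proof of Lemma 5.** Write $d=d(u)$. The $j$-th term of $J$ equals $u^2-(u-j)^2+\chi_j(1-2v)$. In $\{0,\dots,k\}$, the nearest even integer to $u$ is at distance $d$, and the nearest odd integer is at distance $1-d$. They give $u^2-d^2$ and $u^2-d^2+2(d-v)$, which proves the formula.

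Consequently $J-u^2+v^2$ equals $v^2-d^2$ for $v\ge d$, and $(d-v)(2-d-v)$ for $v<d$. It is zero at $v=d$ and positive otherwise. ∎

**Proof of Lemma 9.** Split each class into blocks of $q^2$ variables, allowing one smaller block per class. There are at most $D/q^2+5$ blocks. Place the variables of each block at distinct points of its own copy of $\mathbb F_q^2$. Introduce $Y_\ell$ for each of the $q^2$ nonvertical lines of that plane, identifying a line with the set of variables on it.

Given a term $av$ with $0\le a\le q$, choose $a$ distinct nonvertical lines through $v$ and add their forms $E_\ell$. This cancels $av$ and leaves
$$\sum_\ell\Big(Y_\ell-\sum_{v'\in\ell\setminus\{v\}}v'\Big).$$
The lines meet only at $v$, so all coefficients lie in $\{-1,0,1\}$. For a negative coefficient, subtract the forms instead. Different terms of the original form lie in different blocks, so their replacements use disjoint variables. ∎

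**Lemma 11.** *Let $\omega(a)=\{a\}(1-\{a\})$, where $\{a\}$ is the fractional part of $a$. For $|a|\le k$,*
$$\sum_{j=-k}^k|a-j|=a^2+\omega(a)+k(k+1).$$
*For $u\in[0,k]$ and $v\in[0,1]$,*
$$\sum_{j=-k}^k\big(|u+v-2j|+|u-v-2j|\big)+2(1-v)=J(u,v)+4k(k+1)+2.$$

**Proof.** The two sides of the first identity agree at integers and are affine between consecutive integers.

For the second, apply the first at $a=(u\pm v)/2$. The function $\omega$ is even, has period $1$, and equals $|a|-a^2$ on $[-1,1]$. So with $d=d(u)$,
$$2\omega\big(\tfrac{u+v}2\big)+2\omega\big(\tfrac{u-v}2\big)=2\max(d,v)-d^2-v^2.$$
The left side of the second identity is therefore $u^2-d^2+2(d-v)_++4k(k+1)+2$, and Lemma 5 completes the proof. ∎
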